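# Conditionally tight degree bounds for motif-oriented influence maximization in undirected networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Motif-oriented influence maximization (MOIM)* asks for $k$ seeds that maximize the expected weight of connected groups, or motifs, with at least $r$ active members. Zhou, Cao, Liao and Mao gave an algorithm with ratio $\tau(1-1/e-\varepsilon)$, where $\tau$ is a product of $r-1$ edge weights. We study how far this ratio can be improved on undirected networks with inverse-degree weights and maximum degree $\Delta$, where its worst-case order is $\Delta^{-(r-1)}$. The degree bound, the threshold $r\ge2$ and the maximum motif size $s$ are fixed, and factors depending only on $r$ and $s$ are suppressed. Our lower bounds assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Under the linear threshold model, for majority and unanimous decisions ($s<2r$), the best polynomial-time ratio is $\Theta(\Delta^{-\min\{r-1,\lfloor r/2\rfloor+1\}})$. In this range the known guarantee therefore has optimal order exactly when $r\le4$, and for large $r$ it improves to roughly its square root. Under independent cascades with unanimous decisions, the best ratio is $\Theta(\Delta^{-\lfloor r/2\rfloor})$. For every motif size and both models we determine the exponent to within one. It equals $r-1$ whenever $s\ge r(r-1)$.

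## 1 Introduction

Viral marketing starts a cascade of adoptions from a few chosen users. Classical *influence maximization (IM)* measures the result by the number of users reached [2]. Many purchases, however, are decided by small groups. Zhou, Cao, Liao and Mao [1] model such a group as a strongly connected subgraph that pays off once $r$ of its members are active. They illustrate the model with friends who select a restaurant by one recommendation, by majority, or by unanimous agreement.

Their algorithm, LBMOIM, rests on one consequence of connectivity. A single active member activates $r-1$ others with probability at least $\tau$, so maximizing the weight of the motifs that are merely touched loses a factor of at most $\tau$. Take an undirected network in which each user weighs all neighbors equally, the standard choice since [2]. If users have $\Delta$ neighbors, then $\tau=\Delta^{-(r-1)}$, and each further required vote costs a factor of $\Delta$. Is this cost necessary?

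Two effects decide the answer. (a) A connected group on $r$ nodes has radius at most $\lfloor r/2\rfloor$. An algorithm can therefore pay for the radius of a motif, rather than its size, by seeding part of a neighborhood directly. (b) In a region with few outgoing edges, seeding a $1/\Delta$ fraction of the users can activate a constant fraction of the motifs under linear thresholds. Such regions may be hard to find, which costs one more factor of $\Delta$.

This paper shows that these effects account for the whole loss for majority and unanimous motifs under linear thresholds, subject to the assumptions in the abstract. For unanimous motifs under independent cascades, the second loss disappears. When only a small fraction of a motif is required, its active members can be far apart and the first saving shrinks. Section 4 proves the lower bounds, Section 5 gives the algorithm, and Section 6 combines them.

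## 2 Related work

*Node-level influence maximization.* Kempe et al. [2] introduced the live-edge descriptions used below and the greedy $(1-1/e-\varepsilon)$-approximation. Khanna and Lucier [4] improved this ratio for undirected independent cascades. For inverse-degree weights, Lim et al. [5] and Schoenebeck and Tao [6] bounded the spread of seeds by their degrees. Lemma 4 is their bound.

*Group-level influence maximization.* Zhu et al. [7] studied general groups through the sandwich method of Lu et al. [8]. Nguyen et al. [9] proved inapproximability for communities using densest $k$-subgraph. The closest work is [1], which obtains the factor $\tau$ from connectivity. It proves NP-hardness but does not address whether the factor $\tau$ is needed.

*Bounded-degree hardness and dense subgraphs.* Degree reduction by random sampling goes back to Trevisan [10]. Lee and Manurangsi [11] obtained tight degree bounds for 2-CSPs by starting from a much larger gap than the one finally required. We apply that idea to small-set expansion [3]. Our algorithm uses three familiar tools: searching neighborhoods for dense subgraphs [12], peeling [13], and greedy selection by gain per cost [14].

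Our contributions are: (a) a hardness construction that exploits the cascade to obtain the exact exponent; (b) a covering theorem that replaces the size of a motif by a radius; and (c) an extremal lemma on trees, with a corresponding hard instance, that describes how this radius grows as the required fraction of members falls.

## 3 Problem definition

Let $G=(V,E)$ be a simple undirected graph of maximum degree at most $\Delta$, where $\Delta\ge2$. Each edge acts in both directions, with weight $p(u,v)=1/\deg(v)$. A ball of radius $t$ has at most $2\Delta^t\le\Delta^{t+1}$ nodes. Paths are simple, whereas walks may repeat nodes.

**Cascade models.** In the linear threshold (LT) model, each non-isolated node independently chooses a uniformly random neighbor as its *parent*, and the edge from the parent is *live*. In the independent cascade (IC) model, each directed edge $(u,v)$ is live independently with probability $p(u,v)$. The active set $A(S)$ consists of the nodes reachable from the seed set $S$ along live edges [2]. In both models, the choices of live edges into different nodes are independent.

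**Definition 1 (Motifs).** Fix integers $2\le r\le s$. A motif is a connected set $g$ of between $r$ and $s$ nodes, with a weight $w_g\ge0$. For a given list of motifs, put
$$F(A)=\sum_{g:\,|g\cap A|\ge r}w_g,\qquad f(S)=\mathbb E\,F(A(S)).$$
Both functions are monotone, and $f(S)\ge F(S)$.

**Problem Definition 1 (MOIM).** Given $G$, the motifs and $k\ge1$, maximize $f(S)$ subject to $|S|\le k$. The maximum is denoted $OPT$.

One seed in the heaviest motif shows that $OPT\ge\Delta^{-(r-1)}\max_g w_g$. Hence polynomially many simulations estimate $f(S)$ to within any fixed fraction of $OPT$ with high probability.

**Definition 2 (Patch radius).** Let
$$\sigma(r,i)=r+i\left\lceil\frac r{r-1-i}\right\rceil\quad\text{for }\lfloor r/2\rfloor\le i\le r-2,\qquad \sigma(r,r-1)=\infty .$$
Let $j=j(s,r)$ be the least $i\ge\lfloor r/2\rfloor$ such that $s<\sigma(r,i)$.

For $r\ge3$ we have $\sigma(r,\lfloor r/2\rfloor)\ge r+3\lfloor r/2\rfloor\ge2r$, and every finite value of $\sigma(r,\cdot)$ is at most $r(r-1)$. For $r=2$ we have $j=1$. Thus
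$$j=\lfloor r/2\rfloor\ \text{ if }s<2r,\qquad j=r-1\ \text{ if }s\ge r(r-1).\tag{1}$$

Constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $r$ and $s$.

## 4 Complexity analysis of MOIM

In a $d$-regular graph, the expansion of a set $S$ is the number of edges leaving it divided by $d|S|$. The following conjecture is due to Raghavendra and Steurer [3].

**Small-Set Expansion Hypothesis (SSEH).** For every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish two kinds of regular $n$-vertex graphs: those in which some set of $\delta n$ vertices has expansion at most $\eta$, and those in which every such set has expansion at least $1-\eta$.

We call a ratio *hard* if, assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm attains it with probability $2/3$. The polynomial may depend arbitrarily on $r,s,\Delta$. Since $f$ can be estimated, it suffices to prove a gap in $OPT$.

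### 4.1 Two tools

**Lemma 1 (Hard graphs).** Assume SSEH. Fix integers $D,M\ge3$ and $\gamma\in(0,1)$. Consider a simple bipartite $D$-regular graph $H$ and a multiple $K\ge MD$ of $2D$, such that at most $\gamma K$ vertices lie on cycles of length at most $M$. The following cases are NP-hard to distinguish under randomized reductions.

- *Yes:* Some set $X$, with $K/2$ vertices on each side, has at most $\gamma K$ leaving edges.
- *No:* Every set of at most $MK$ vertices induces a forest after at most $\gamma K$ of its vertices are deleted.

*Proof.* See Appendix A. □

**Lemma 2 (Walks in a forest).** In a forest of maximum degree at most $D$, at most $2^{m+1}|S|D^{\lfloor m/2\rfloor}$ walks of length $m$ have both ends in a set $S$.

*Proof.* Root each tree. Either a walk or its reverse has at most $\lfloor m/2\rfloor$ downward steps. Specify which one, its first node, and its pattern of upward and downward steps. Each upward step is then determined, and each downward step has at most $D$ choices. □

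Write $\ell=r-1$. By *path motifs* we mean all node sets of paths $(v_0,\dots,v_\ell)$, each weighted by the number of ordered paths spanning it. Then $F(A)$ counts the ordered $r$-node paths inside $A$.

### 4.2 Unanimous motifs under the LT model

**Theorem 1.** For each $r\ge2$ there is $C$ such that, for all $\Delta\ge16$, the ratio $C\Delta^{-\min\{r-1,\lfloor r/2\rfloor+1\}}$ is hard under the LT model. This holds even for path motifs in $\Delta$-regular networks.

*Proof.* Choose an integer $R\ge\Delta$ with $2\Delta^r(1-1/\Delta)^R\le1$. Put $\rho=R+\ell$ and $M=\Delta^{\rho+1}$, so balls of radius $\rho$ have at most $M$ nodes. Apply Lemma 1 with $D=\Delta$ and $\gamma=1/(4M\Delta^r)$. Take $G=H$ with path motifs and budget $k=K/\Delta\ge r$.

*Yes case.* Call $v\in X$ *good* if its radius-$\rho$ ball lies in $X$ and induces a tree. Any other node of $X$ is within distance $\rho$ of the inner end of a leaving edge, or of a node on a cycle of length at most $2\rho+1\le M$. So at least $K-2\gamma KM\ge K/2$ nodes are good. Each starts at least $(\Delta-1)^\ell$ paths with $r$ nodes.

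Fix such a path and follow parents for $\Delta$ steps from each of its nodes. With probability at least $(1-2/\Delta)^{r\Delta}\ge16^{-r}$, every walk leaves the path at its first step and never backtracks. Since the ball is a tree, the walks then visit $r$ disjoint subsets of $X$, each with at least $\Delta$ nodes.

Choose the seeds as $r$ independent groups, each consisting of $\lfloor k/r\rfloor\ge k/(2r)$ independent uniform samples from $X$. Since $\Delta/K=1/k$, the $i$th group hits the $i$th walk with probability at least $1-e^{-1/(2r)}$. If all groups do so, the entire path is active. Therefore
$$OPT=\Omega(K\Delta^\ell)=\Omega(k\Delta^r).\tag{2}$$

*No case.* Fix $S$ with $|S|\le k$, and let $B$ be the set of nodes within distance $\rho$ of $S$. Since $|B|\le MK$, there is a set $Z$ of at most $\gamma K$ nodes such that $H[B\setminus Z]$ is a forest.

The *trace* of an active node is the path obtained by following parents up to the first seed. We classify each fully active path $(v_0,\dots,v_\ell)$ by the traces of its two ends, using the first case that applies.

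Case 1: One of the traces has more than $R$ edges. The expected number of nodes with such a trace is at most
$$k\sum_{t>R}\Delta(\Delta-1)^{t-1}\Delta^{-t}=k\Delta(1-1/\Delta)^R.$$
Each node is an end of at most $2\Delta^\ell$ ordered paths, so this case contributes at most $k$.

Case 2: The path or one of the two traces meets $Z$. Then $v_0$ is within distance $\rho$ of $Z$. There are at most $\gamma KM\Delta^\ell\le k$ such paths.

In the remaining cases, the path and both traces lie in the forest.

Case 3: The traces meet. Let $z$ be the node where they merge. Their initial segments form a path from $v_0$ to $v_\ell$, which in a forest must be $(v_0,\dots,v_\ell)$. Thus $z$ lies on this path, and all its edges are live in the direction away from $z$. The trace of $z$ meets the path only at $z$. If that trace has $t$ edges, the configuration is live with probability $\Delta^{-t-\ell}$.

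The sum of $\Delta^{-t}$ over all paths starting in $S$, where $t$ is the length, is at most $k+k\sum_{t\ge1}(1-1/\Delta)^{t-1}=(\Delta+1)k$. Each $z$ lies on at most $r\Delta^\ell$ ordered $r$-node paths. This case contributes at most $r(\Delta+1)k$.

Case 4: The traces are disjoint, with $u$ edges in total. They are live with probability $\Delta^{-u}$. Together with the path they form a walk of length $\ell+u$ in the forest, with both ends in $S$. Each such walk arises in at most $u+1$ ways. By Lemma 2, the contribution is at most
$$\sum_{u\ge0}(u+1)2^{\ell+u+1}k\Delta^{\lfloor(\ell+u)/2\rfloor-u}
\le2^rk\Delta^{\lfloor\ell/2\rfloor}\sum_{u\ge0}(u+1)2^u\Delta^{-\lfloor u/2\rfloor}.$$
The last sum is at most $16$ when $\Delta\ge16$.

Hence $OPT=O(k\Delta^{\max\{1,\lfloor\ell/2\rfloor\}})$. Since $r-\lfloor\ell/2\rfloor=\lfloor r/2\rfloor+1$, comparison with Eq. 2 proves the theorem. □

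### 4.3 General motif sizes

The next construction suppresses the cascade. Start with a *core* graph of maximum degree at most $\Delta/2$ that contains all the motifs. *Pad* it by attaching new leaves until every core node has degree $\Delta$.

**Lemma 3 (Padding).** Suppose that each core node belongs to motifs of total weight at most $\Gamma$, and let $R\ge0$ be an integer with $2^R\ge\Gamma$. Suppose also that $F(A)\le\beta|A|+k$ for every set $A$ of at most $k\Delta^{R+1}$ core nodes. Then the padded instance has $OPT\le(2\beta+2)k$ in both models.

*Proof.* On a path ending in the core, all nodes after the first are core nodes. From each seed, the expected number of live such paths with $t$ edges is therefore at most $(\Delta/2)^t\Delta^{-t}=2^{-t}$.

Let $A$ consist of the core nodes reached by live paths with at most $R$ edges. Then $|A|\le k\Delta^{R+1}$ and $\mathbb E|A|\le2k$. The expected number of other active core nodes is at most $2^{-R}k$, and each adds at most $\Gamma$ to $F$. □

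**Theorem 2.** For all $2\le r\le s$ there is $C$ such that, for all sufficiently large $\Delta$, the ratio $C\Delta^{-j(s,r)}$ is hard under both LT and IC.

*Proof.* In each case below we first fix $D$, $\Gamma$ and $R=\lceil\log_2\Gamma\rceil$. We apply Lemma 1 with $M=r(D+1)\Delta^{R+1}$ and $\gamma=1/(4\Gamma)$, build a core from $H$, and pad it.

Case 1 ($j=\lfloor r/2\rfloor$): Take $D=\lfloor\Delta/2\rfloor$ and $\Gamma=rD^\ell$. The core is $H$ with path motifs, and $k=K$.

In the Yes case, at least $K(D-r)^\ell$ ordered paths start in $X$, and at most $2\ell D^{\ell-1}\gamma K$ use a leaving edge. Thus $OPT\ge F(X)=\Omega(k\Delta^\ell)$.

In the No case, Lemma 2 gives $F(A)\le2^rD^{\lfloor\ell/2\rfloor}|A|+\gamma K\Gamma$ whenever $|A|\le MK$. By Lemma 3, $OPT=O(k\Delta^{\lfloor\ell/2\rfloor})$. The two exponents differ by $\lfloor r/2\rfloor$.

Case 2 ($j>\lfloor r/2\rfloor$): Put $i=j-1$, so that $s\ge\sigma(r,i)$. Let $a=r-1-i$ and $q=\lceil r/a\rceil$. Write $r=a_1+\dots+a_q$ with integers $1\le a_p\le a$. Take $b=q\lfloor\Delta/(6q)\rfloor$ and $D=\Gamma=b^{i+1}$.

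For each left vertex $v$ of $H$, create a gadget. It consists of a complete $b$-ary tree of depth $i$, together with a *tail*: a path of $a$ nodes whose first node is the root. Assign the $D$ edges of $H$ at $v$ to the leaves of the tree, $b$ to each leaf.

At each right vertex of $H$, partition the incident edges into ordered $q$-tuples, called *bundles*. The edges of a bundle are assigned to leaves of $q$ different gadgets. Join these leaves by a path. The gadgets and these paths form the core, whose maximum degree is at most $2b+1\le\Delta/2$.

Each bundle defines a motif of weight one with $q$ *legs*. Leg $p$ consists of the tree path from the $p$th leaf to its root, together with the first $a_p$ nodes of that tail. It has $i+a_p\le r-1$ nodes. The motif is connected and has $r+iq=\sigma(r,i)\le s$ nodes. Repeated edges are merged, and the weights of repeated motifs are added. Set $k=aK/2$.

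In the Yes case, seed the tails of all left vertices in $X$. Every bundle whose edges lie within $X$ then has $r$ seeds in its motif. Hence
$$OPT\ge KD/(2q)-\gamma K=\Omega(k\Delta^j).$$

In the No case, let $A$ have at most $k\Delta^{R+1}$ core nodes, and let $U$ be the set of left vertices whose gadgets meet $A$. Together with its neighbors in $H$, the set $U$ has at most $MK$ vertices. Delete a set $Z$ of at most $\gamma K$ of them to leave a forest. At most $D\gamma K\le k$ bundles have an edge incident to $Z$.

If any other bundle's motif has $r$ nodes in $A$, then two of its legs meet $A$. The bundle thus supplies a two-edge path in the forest between two vertices of $U$. Different bundles supply edge-disjoint paths. Viewed as edges on $U$, these paths cannot form a cycle, since that would give a closed trail in a forest. So there are at most $|U|\le|A|$ of them.

It follows that $F(A)\le|A|+k$, and Lemma 3 gives $OPT\le4k$. □

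**Remark 1.** In Theorems 1 and 2, every motif node has degree $\Delta$. The parameter of [1] is therefore exactly $\tau=\Delta^{-(r-1)}$ on all these instances.

## 5 The proposed solution

### 5.1 Covering the activated motifs by patches

A *patch* is a nonempty subset of a ball of radius $j$. It *covers* a motif if it contains at least $r$ of its nodes. We show that the motifs activated by any cascade can be covered by patches of small total size.

**Lemma 4 [5, 6].** In both models, $\mathbb E|A(S)|\le(\Delta+1)|S|$.

*Proof.* A short proof is included in Appendix B. □

For a node set $W$ in a graph, let $P_x(W)$ be the union of all subtrees that have at most $j$ edges, contain $x$, and meet $W$.

**Lemma 5 (Trees).** Let $T$ be a tree with at most $s$ nodes, and let $W$ be a set of $r$ of its nodes. Then $|P_x(W)|\ge r$ for some node $x$ of $T$.

*Proof.* If $j=r-1$, take any $r$-node subtree meeting $W$ and any $x$ in it. So let $j\le r-2$, and suppose that every $P_x=P_x(W)$ has at most $r-1$ nodes. Note that $2j+1\ge r$. We use the following observation.

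(O) Let $T'$ be a subtree containing $x$, and let $Y$ be a component of $T'-x$ with a node of $W$ within distance $j$ of $x$. Then $P_x$ contains $x$ and at least $\min\{|Y|,j\}$ nodes of $Y$.

Indeed, the path from $x$ to that node extends to a subtree of $Y\cup\{x\}$ with $\min\{|Y|,j\}$ edges.

*Claim.* Let $u\in U\subseteq W$, and suppose that the minimal subtree $T'$ containing $U$ has at least $r$ nodes. Then there is a nonempty $C\subseteq U\setminus\{u\}$ with $|C|\le r-1-j$ and $\operatorname{dist}(C,U\setminus C)>2j$.

Root $T'$ at $u$. Let $x$ be a lowest node whose subtree $T'_x$ has more than $j$ nodes. Each child subtree of $x$ has at most $j$ nodes and contains a leaf of $T'$, which belongs to $U$. By (O), $T'_x\subseteq P_x$, and hence $x\ne u$. Put $C=U\cap T'_x$.

Every node of $U\setminus C$ is farther than $j$ from $x$. Otherwise (O) would give $|P_x|\ge\min\{|T'|,2j+1\}\ge r$.

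Let $d=\operatorname{dist}(x,C)\le j$. A shortest path from $C$ to $x$ has $d$ nodes outside $C$. Continue it toward $u$ for $j-d$ further edges. All these nodes lie in $P_x$, so $|C|+j\le|P_x|\le r-1$.

Finally, suppose that $w\in C$ and $w'\in U\setminus C$ are within distance $2j$. Their path passes through $x$. Let $y$ be its node at distance $j$ from $w'$. Then $y$ lies strictly between $x$ and $w'$, and within distance $j$ of $w$. The components of $T'-y$ containing $w$ and $w'$ are distinct, and each has at least $j$ nodes. By (O), $|P_y|\ge2j+1\ge r$, a contradiction. This proves the claim.

Now link two nodes of $W$ if their distance is at most $2j$, and call the resulting components *classes*. The claim with $U=W$ shows that there are at least two classes. For a class $C_0$, choose $u\in W\setminus C_0$ and apply the claim to $U=C_0\cup\{u\}$, whose minimal subtree has at least $2j+2$ nodes. The resulting set $C$ must equal $C_0$. So each class has at most $r-1-j$ nodes, and there are at least $\lceil r/(r-1-j)\rceil$ classes.

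For each class, take a shortest path to the rest of $W$. Its first $j$ interior nodes are outside $W$ and within distance $j$ of the class. These sets are disjoint for different classes. Therefore $|T|\ge\sigma(r,j)>s$, a contradiction. □

**Theorem 3 (Patch cover).** Let $|S|\le k$. For each outcome of the cascade there is a family of patches covering all activated motifs, such that the expected total size of the patches is at most $\Lambda k$. Here $\Lambda=O(\Delta^{j+1})$ in both models, and $\Lambda=O(\Delta^{\lfloor r/2\rfloor})$ under IC when $s=r$.

*Proof.* Put $A=A(S)$ and take the nonempty sets $P_x(A)$, formed in $G$. For an activated motif, apply Lemma 5 to a spanning tree and $r$ active members. This shows that some $P_x(A)$ covers the motif.

A node lies in at most $t!\Delta^t$ subtrees with $t$ edges, as one sees by adding the edges one at a time. Each pair $(x,y)$ with $y\in P_x(A)$ lies in a subtree with at most $j$ edges that meets $A$. Thus
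$$\sum_x|P_x(A)|\le(j+1)^2(j+1)!\,\Delta^j|A|.$$
Lemma 4 gives the first bound. The second is proved in Appendix C. □

### 5.2 The proposed algorithm

For a collection $\mathcal U$ of motifs, let $F_{\mathcal U}(P)$ be the weight of those covered by $P$. The *density* of $P$ is $F_{\mathcal U}(P)/|P|$. Put $\kappa=r\binom sr$.

**Lemma 6 (Patch selection).** A patch with at least $1/\kappa$ times the maximum density can be found in deterministic polynomial time, with an exponent independent of $\Delta$.

*Proof.* We use peeling [13]. Define $\varphi(P)=\sum_{g\in\mathcal U}w_g\binom{|g\cap P|}r$, so that $F_{\mathcal U}\le\varphi\le\binom srF_{\mathcal U}$. Starting from each ball of radius $j$, repeatedly delete a node $v$ with the smallest loss $\varphi(P)-\varphi(P\setminus\{v\})$. Return the densest nonempty set encountered.

Let $P^*$ maximize $\varphi(P)/|P|$ within one ball, with value $\lambda$. Every node of $P^*$ has loss at least $\lambda$ in $P^*$, and hence in every superset. Just before the first node of $P^*$ is deleted, every node of the current set $P$ therefore has loss at least $\lambda$. The losses sum to $r\varphi(P)$, so $\varphi(P)/|P|\ge\lambda/r$. The comparison between $\varphi$ and $F_{\mathcal U}$ completes the proof. □

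---
**Algorithm 1:** PatchGreedy$(G,k)$.

1. Set $B=\emptyset$ and $c=0$, and let $\mathcal U$ contain all motifs.
2. While $c<k/2$:
   - Select a patch $P$ for $\mathcal U$ by Lemma 6.
   - Add $P$ to $B$ and $|P|$ to $c$.
   - Remove the motifs covered by $P$ from $\mathcal U$.
3. Return $B$.
---

**Lemma 7 (Approximation ratio).** If $k\ge4\Delta^j$, Algorithm 1 returns at most $k$ seeds with $f(B)\ge OPT/(4\kappa\Lambda)$.

*Proof.* Each patch has at most $2\Delta^j\le k/2$ nodes, so $|B|\le k$. Let $\omega$ be the total weight removed from $\mathcal U$. Then $f(B)\ge F(B)\ge\omega$, so we may assume that $\omega<OPT/2$.

Let $S^*$ be optimal. At every iteration, $\mathbb E\,F_{\mathcal U}(A(S^*))\ge OPT/2$. If $\lambda$ is the maximum patch density at that iteration, Theorem 3 bounds the same expectation by $\lambda\Lambda k$. Each selected patch therefore has density at least $OPT/(2\kappa\Lambda k)$. Their sizes sum to at least $k/2$. □

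Algorithm 1 is deterministic and does not simulate the cascade.

**Theorem 4.** For fixed $r,s,\Delta$, MOIM has a randomized polynomial-time algorithm with ratio $\Omega(\Delta^{-\min\{r-1,j+1\}})$ under both models. Under IC with $s=r$, the ratio $\Omega(\Delta^{-\lfloor r/2\rfloor})$ is attainable. When $k\ge4\Delta^j$, the exponent of the running time is independent of $\Delta$.

*Proof.* If $k<4\Delta^j$, estimate $f$ on every seed set and return the best one. This gives ratio $1/2$ with high probability. Otherwise, Lemma 7 and Theorem 3 give the exponents $j+1$ and $\lfloor r/2\rfloor$. The exponent $r-1$ is attained by the method of [1], for which Appendix B gives a proof. □

## 6 Comparison of guarantees

Theorems 1, 2 and 4, together with Eq. 1, give the following result.

**Corollary 1.** Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $2\le r\le s$. On undirected networks with inverse-degree weights and fixed maximum degree $\Delta$, the best randomized polynomial-time ratio has the following order as a function of $\Delta$.

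| Model | Motif size bound | Best ratio |
|---|---|---|
| LT | $s<2r$ | $\Theta(\Delta^{-\min\{r-1,\lfloor r/2\rfloor+1\}})$ |
| IC | $s=r$ | $\Theta(\Delta^{-\lfloor r/2\rfloor})$ |
| LT or IC | $s\ge r(r-1)$ | $\Theta(\Delta^{-(r-1)})$ |
| LT or IC | any $s$ | between $\Omega(\Delta^{-j-1})$ and $O(\Delta^{-j})$ |

For unanimous motifs, the exponents of $1/\Delta$ compare as follows.

| $r$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| Guarantee of [1] | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| Optimal, LT | 1 | 2 | 3 | 3 | 4 | 4 | 5 | 5 |
| Optimal, IC | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 |

For three friends who must all agree, the order $\Delta^{-2}$ cannot be improved under LT, but improves to $\Delta^{-1}$ under IC.

**Remark 2.** If $s=qr$ for an integer $q\ge2$, then $|j-(1-1/q)r|<1$. Indeed, $i\le(1-1/q)r-1$ implies $\sigma(r,i)\le r+iq<s$, while $i\ge(1-1/q)r$ implies $\sigma(r,i)\ge r+i(q+1)>s$. Under the assumptions of Corollary 1, a rule requiring a $1/q$ fraction of the members thus has best ratio $\tau^{1-1/q+o(1)}$ in the limit of large $\Delta$ and then large $r$, where $\tau=\Delta^{-(r-1)}$.

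## 7 Conclusion

Under the stated complexity assumptions, we have determined the optimal degree exponent of MOIM on undirected networks with inverse-degree weights in three regimes: majority or unanimous motifs under LT, unanimous motifs under IC, and sufficiently large motifs under either model. Elsewhere our bounds may differ by one in the exponent, and we have not closed that gap. It also remains open whether the improved ratios can be attained for $k<4\Delta^j$ in time polynomial in $\Delta$.

## A Construction of the hard graphs

***Proof of Lemma 1.*** Put $M_1=MD$ and $h=\lceil3M_1/\gamma\rceil$. Choose $\eta\le\gamma/D$ so small that $\theta=108e^3DM_1^2\eta/\gamma$ satisfies
$$\theta^{\gamma/3}\le e^{-2}(e^3D)^{-M_1}.\tag{3}$$
Let $\delta$ be given by SSEH. Take a $d$-regular instance on $n$ vertices, with normalized adjacency matrix $Q_0$. We may assume that $k_0=\delta n\ge2$. The bipartite double cover of the instance has the symmetric stochastic matrix
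$$Q=\begin{pmatrix}0&Q_0\\Q_0&0\end{pmatrix}.$$

*A random multigraph.* Replace each vertex $u$ of the double cover by a *cloud* of $L=dN$ vertices, where $N$ is a sufficiently large constant depending on $D,M,\gamma,\delta$. For each color $t\in\{1,\dots,D\}$, independently arrange every cloud uniformly at random into $d$ lists of length $N$, one per incident edge. Match the two lists of each edge position by position.

The union of these $D$ perfect matchings is a bipartite $D$-regular multigraph $H_0$. Put $K_0=2k_0L$. By the choice of $N$, we may make $K_0/n$ larger than any given constant and ensure that $(L+1)^{2n}\le e^{K_0}$.

For distinct prescribed colored edges, the $i$th joining clouds $u_i$ and $v_i$, we have
$$\Pr[\text{all are present}]\le\prod_i\frac{e^2Q(u_i,v_i)}L.\tag{4}$$
To see this, note first that the probability is zero if two edges of one color share a vertex. Otherwise, edge $i$ can occupy any of $LQ(u_i,v_i)$ pairs of positions. For one color and one cloud, $m$ specified vertices occupy specified distinct positions with probability $1/[L(L-1)\cdots(L-m+1)]\le(e/L)^m$. Each edge specifies two positions, which gives Eq. 4.

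*Short cycles.* We count two parallel edges as a cycle. By Eq. 4, the expected number of cycles of length at most $h$ is at most
$$\sum_{t\le h}(e^2D)^t\operatorname{tr}(Q^t)\le2nh(e^2D)^h.$$
By Markov's inequality and the choice of $N$, with probability at least $0.99$ their number is at most
$$\gamma K_0/(3hD^{M+1}).\tag{5}$$

*Yes case.* Let $X_0$ be the union of the clouds above both copies of the non-expanding set. It has $K_0/2$ vertices on each side and at most $D\eta K_0\le\gamma K_0$ leaving edges.

*No case.* Every set $U$ of at most $k_0$ original vertices satisfies $\mathbf1_U^\top Q_0\mathbf1_U\le\eta k_0$. A set of size at most $2M_1k_0$ splits into at most $6M_1$ parts of size at most $k_0/2$. Applying the bound to unions of two parts gives
$$\mathbf1_U^\top Q_0\mathbf1_{U'}\le36M_1^2\eta k_0\qquad\text{whenever }|U|,|U'|\le2M_1k_0.$$

For a set $B$ of at most $M_1K_0$ vertices of $H_0$, let its *profile* $x$ record the fraction $x_u$ of each cloud that lies in $B$. Each half of $x$ is a convex combination of indicators of sets of size at most $2M_1k_0$. Hence
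$$L\,x^\top Qx\le36M_1^2\eta K_0.\tag{6}$$

Let $m=\lceil\gamma K_0/3\rceil$. Call such a set $B$ *bad* if every component of $H_0[B]$ contains a cycle and $H_0[B]$ has at least $|B|+m$ edges. In a bad set we can assign a distinct incident edge to every vertex, using a spanning unicyclic subgraph of each component, and then choose $m$ further edges. Summing Eq. 4 over these choices, a fixed set with profile $x$ is bad with probability at most
$$\prod_{u:x_u>0}\big(e^2D(Qx)_u\big)^{Lx_u}\cdot\frac{(e^2DL\,x^\top Qx)^m}{m!}.$$
By Eq. 6 and $m!\ge(m/e)^m$, the last factor is at most $\theta^m$.

At most $\prod_{u:x_u>0}(e/x_u)^{Lx_u}$ sets have profile $x$. Since $\sum_u(Qx)_u=\sum_ux_u$, the weighted arithmetic-geometric mean inequality gives
$$\prod_{u:x_u>0}\big((Qx)_u/x_u\big)^{Lx_u}\le1.$$
There are at most $(L+1)^{2n}\le e^{K_0}$ profiles. By Eq. 3, the probability that a bad set exists is at most
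$$e^{K_0}(e^3D)^{M_1K_0}\theta^m\le e^{-K_0}.$$

Suppose that no set is bad and that Eq. 5 bounds the number of short cycles. For $|B|\le M_1K_0$, let $B'$ be the union of the components of $H_0[B]$ that contain cycles. Each of these components either contains a cycle of length at most $h$ or has more than $h$ vertices. Their number $c$ is therefore at most $\gamma K_0/3+M_1K_0/h\le2\gamma K_0/3$.

A spanning forest of $H_0[B]$ omits
$$|E(H_0[B'])|-|B'|+c\le m-1+c\le\gamma K_0$$
edges. Deleting one end of each leaves an induced forest.

*Removing parallel edges.* Let $H$ have vertex set $V(H_0)\times\mathbb Z_D$. An edge of color $t$ from a left vertex $a$ to a right vertex $b$ gives the edges $(a,z)(b,z+t)$ for all $z$. Parallel edges of $H_0$ have different colors, so $H$ is a simple bipartite $D$-regular covering graph of $H_0$. Put $K=DK_0$.

The preimage of $X_0$ proves the Yes case. In the No case, a set of at most $MK$ vertices projects onto at most $M_1K_0$ vertices. Delete the at most $\gamma K$ vertices above the deletion set of that projection. What remains is a subgraph of a cover of a forest, and hence a forest.

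Finally, a cycle of length at most $M$ in $H$ projects to a closed non-backtracking walk, which contains a cycle of length at most $M$ in $H_0$. Each of its vertices thus projects to within distance $M$ of such a cycle. By Eq. 5, there are at most $D\cdot hD^{M+1}\cdot\gamma K_0/(3hD^{M+1})\le\gamma K$ such vertices. The reduction takes polynomial time and succeeds with probability at least $0.9$. □

## B Other proofs

***Proof of Lemma 4.*** Fix a seed $v_0$. Summing over paths $(v_0,\dots,v_t)$ with $t\ge1$ edges, define
$$a_t=\sum\prod_{i=1}^{t-1}\frac1{\deg(v_i)},\qquad b_t=\sum\prod_{i=1}^{t}\frac1{\deg(v_i)}.$$
In both models, $b_t$ is the expected number of live paths with $t$ edges from $v_0$. A path has at most $\deg(v_t)-1$ extensions, so $a_{t+1}\le a_t-b_t$. Thus $\sum_tb_t\le a_1=\deg(v_0)$. Add one for the seed itself and sum over the seeds. □

***The exponent $r-1$, following [1].*** Let $\bar f(S)$ be the expected weight of the motifs with at least one active node. This function is monotone and submodular, and $f\le\bar f$.

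For $v\in g$, let $E_v$ be the event that $v$ is reached from $S$ by a live path, possibly of length zero, whose other nodes lie outside $g$. If $g$ has an active node, some $E_v$ occurs. So for some $v$, the probability of $E_v$ is at least $1/s$ times the probability that $g$ has an active node.

Fix an $r$-node subtree of $g$ directed away from this $v$. It is live with probability at least $\Delta^{-(r-1)}$. This event concerns only edges into $g\setminus\{v\}$, so it is independent of $E_v$. Therefore $f\ge\bar f/(s\Delta^{r-1})$.

The optimum of $\bar f$ is at least $\max_gw_g$, so greedy selection with polynomially many samples gives a constant-factor approximation to it [2]. The resulting seeds have ratio $\Omega(\Delta^{-(r-1)})$ for $f$. □

## C The improvement under the IC model

We prove the second bound of Theorem 3. Let $A=A(S)$, let $e(A)$ be the number of edges of $G$ inside $A$, and write $\operatorname{vol}(A)=\sum_{v\in A}\deg(v)$. We first show that
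$$\mathbb E\,e(A)\le\operatorname{vol}(S)\le\Delta k.\tag{7}$$
The argument counts activation attempts, in the spirit of the spread bound in [6].

Run the cascade one attempt at a time, letting every active node try each neighbor once. There are $\operatorname{vol}(A)$ attempts in total. Call an attempt *wasted* if its target is already active. Any other attempt, with target $v$, increases the active volume by $\deg(v)$ with probability $1/\deg(v)$, and so by one in conditional expectation.

The expected number of attempts that are not wasted is therefore $\mathbb E\operatorname{vol}(A)-\operatorname{vol}(S)$. Hence the expected number of wasted attempts is $\operatorname{vol}(S)$. On every edge inside $A$, the endpoint activated later makes a wasted attempt, with ties broken arbitrarily. This proves Eq. 7.

Now let $s=r$, so that $j=\lfloor r/2\rfloor$. For each $x\in A$, take as a patch its ball of radius $j$ in $G[A]$. An activated motif lies entirely in $A$ and has radius at most $j$, so one of these patches covers it.

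For $t\ge1$, the graph $G[A]$ has at most $2e(A)\Delta^{t-1}$ walks of length $t$. The total size of the patches is thus at most $|A|+2j\,e(A)\Delta^{j-1}$. By Lemma 4 and Eq. 7, its expectation is $O(\Delta^jk)$. □
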